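# Sparse GCA and a Staircase of Computational Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse generalized correlation analysis (GCA) looks for a few features in each of $k$ datasets that carry their common variation. Gao and Ma estimate the leading $r$ loading vectors in polynomial time from order $(s_1+\dots+s_k)^2\log p$ observations, where $s_1\ge\dots\ge s_k$ are the sparsity levels. We determine how far this requirement can be lowered. Suppose that the $r$th generalized eigenvalue is at least $\lambda$ and the next is at most $\mu$, for constants $\lambda>\mu\ge1$. For fixed $k$, the critical sample size is
$$s_1+s_{\lfloor\lambda-\mu\rfloor+1}\,s_{\lfloor\lambda\rfloor+1}.$$
It can drop by a polynomial factor whenever the eigenvalue or the eigengap reaches an integer. We give a polynomial-time estimator that attains the error rate of Gao and Ma at this sample size, up to a logarithm. Under the bipartite planted clique conjecture, no efficient estimator improves on it by a polynomial factor, provided the dimensions and the constant bounding the spectrum are large enough. Both results extend to a growing number of datasets.

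## 1 Introduction

When several sets of features are recorded on the same subjects, they are seldom equally sparse. One biological process may involve thousands of methylation sites, hundreds of transcripts and a few proteins. This paper asks which of these numbers determine the sample size that an efficient algorithm needs.

We use the formulation of Gao and Ma [8]. Let $X=(X_{\{1\}}^\top,\dots,X_{\{k\}}^\top)^\top\sim N_p(0,\Sigma)$ with $X_{\{i\}}\in\mathbb R^{p_i}$, and let $\Sigma_0$ be the block diagonal part of $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the generalized eigenvalues of $\Sigma$ with respect to $\Sigma_0$. From $n$ independent copies of $X$, we wish to estimate the loading matrix $A\in\mathbb R^{p\times r}$ defined by
$$\Sigma A=\Sigma_0A\,\mathrm{diag}(\lambda_1,\dots,\lambda_r),\qquad A^\top\Sigma_0A=I_r .$$
The block $A_{\{i\}}$ has at most $s_i$ nonzero rows. We order the datasets so that $s_1\ge\dots\ge s_k\ge1$, and put $s=\sum_is_i$. We assume that
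$$\nu^{-1}I\preceq\Sigma\preceq\nu I,\qquad \lambda_r\ge\lambda,\qquad\lambda_{r+1}\le\mu ,\tag{1}$$
where $r,\nu,\lambda,\mu$ are constants with $1\le\mu<\lambda<k$. This is the natural range, since the generalized eigenvalues average to one and are smaller than $k$.

Thresholded gradient descent with a Fantope initializer has error $O(\sqrt{s\log p/n})$ once $n\ge Cs^2\log p$ [8, Corollary 4.5]. The lower bound in [8] concerns this error rate and does not address the condition on $n$. By analogy with sparse PCA, one might expect $s^2$ to be the price of efficient computation. We show that the price is instead
$$n_*=s+t_d\,t_m,\qquad\text{where}\quad d=\lfloor\lambda-\mu\rfloor,\quad m=\lfloor\lambda\rfloor,\quad t_j=\sum_{i>j}s_i .\tag{2}$$
Note that $0\le d<m<k$. For fixed $k$, we have $n_*\asymp s_1+s_{d+1}s_{m+1}$.

**Example 1.1.** With three datasets there are three regimes. The last column takes $(s_1,s_2,s_3)=(h^4,h^2,h)$, for which $s^2\asymp h^8$.

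| Regime | Order of $n_*$ | Example |
|---|---|---|
| $\lambda<2$ | $s_1s_2$ | $h^6$ |
| $\lambda\ge2$ and $\lambda-\mu<1$ | $s_1s_3$ | $h^5$ |
| $\lambda-\mu\ge1$ | $s_1+s_2s_3$ | $h^4$ |

In the last row, $h^4$ is also the information-theoretic requirement. Thus a constant change in the eigenvalues can remove the gap between statistical and computational limits.

### 1.1 Main contributions

First, we construct a polynomial-time estimator with error $O(\sqrt{s\log p/n})$ whenever $n\ge Cn_*\log p$. It needs nothing beyond (1) and the sparsity of $A$. The within-dataset covariances are unknown, the remaining eigenvectors may be dense, and the constants do not depend on $k$.

Next, we prove a matching lower bound under the bipartite planted clique conjecture. If $n$ is polynomially smaller than $n_*$, then no polynomial-time estimator is consistent. The hard instances are exactly Gaussian and satisfy (1). For the associated testing problem, we also prove an unconditional bound against low-degree polynomials.

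Finally, we specialize both results to the latent variable model of [8]. For fixed $k$, its threshold is $s_1+s_ms_{m+1}$.

### 1.2 Related works

The closest work is by Gao, Ma and Zhou [7]. For two datasets with a rank $r$ cross-covariance, they give an efficient estimator under $n\gtrsim s_1s_2\log p$. They also prove planted clique hardness when $s_1=s_2$ and the canonical correlation tends to zero, building on Berthet and Rigollet [2]. Laha and Mukherjee [11] give low-degree evidence of hardness for support recovery when both sparsities exceed $\sqrt n$. Xu, Wang and Eldar [15] improve on the product $s_1s_2$ for two whitened datasets whose loadings decay. With two datasets we always have $(d,m)=(0,1)$, so the steps in (2) do not appear. General methods for sparse eigenvalue problems [9, 14] have global guarantees at sample sizes quadratic in the total sparsity.

Several of our tools are borrowed. Our semidefinite program modifies the dual of the sparse PCA relaxation [6, 1]. The refinement combines the Dantzig selector [5] with a linear constraint that excludes the zero solution, as in [13]. The lower bound uses the map from bits to Gaussians in [12, 4], and the completion of noise after a linear map from [3].

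### 1.3 Organization of the paper

Section 2 explains at the population level why integers matter. Section 3 describes the estimator, and Section 4 states the upper and lower bounds. The appendices contain the proofs.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. A subvector $x_I$ is padded with zeros when the dimensions require it. The vector $HT(x,s)$ keeps the $s$ entries of $x$ of largest magnitude. The row support of $A$ is $S$. Let $\widehat\Sigma=n^{-1}\sum_lX^{(l)}X^{(l)\top}$, with block diagonal part $\widehat\Sigma_0$, and put
$$\rho=\sqrt{\log p/n},\qquad\epsilon_n=\rho\sqrt s .$$
Positive constants $c,C$ depend only on $r,\lambda,\mu,\nu$ and the tuning constant $\gamma$ below. By (1), $\nu^{-1}I\preceq\Sigma_0\preceq\nu I$ and $\lambda_1\le\nu^2$.

## 2 Generalized Eigenvalues and Subsets of Datasets

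### 2.1 A partition of the datasets

Let $H\succeq0$, and let positive weights $\pi_i$ sum to one. By convexity,
$$\Big(\sum_ix_i\Big)^\top H\Big(\sum_ix_i\Big)\le\sum_i\pi_i^{-1}x_i^\top Hx_i .\tag{3}$$
Hence, on a union of $\ell$ datasets, $H$ is dominated by $\ell$ times its block diagonal part. This holds for sample covariance matrices too, whatever the dimension.

Two consequences are that $m$ datasets cannot produce an eigenvalue above $\lambda$, and that deleting $d$ datasets cannot push $\lambda_r$ below $\mu$. Accordingly, let $D$, $M$ and $B$ index the features of datasets $1,\dots,d$, datasets $d+1,\dots,m$ and datasets $m+1,\dots,k$, respectively. Put $T=M\cup B$ and
$$Q=\Sigma_{TT}-\begin{pmatrix}(\lambda-d)\Sigma_{0,MM}&0\\0&\mu\Sigma_{0,BB}\end{pmatrix}-\kappa I,\qquad
\kappa=\frac12\min\Big\{\frac1{\lambda\nu},\frac{(\lambda-\mu)(\lambda-1)^2}{9\lambda^2\nu^5}\Big\}.$$
Define $\widehat Q$ in the same way from $\widehat\Sigma$ and $\widehat\Sigma_0$.

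**Lemma 2.1.** *Under (1), the following hold.*

*(a) $Q_{MM}\preceq-\kappa I$, and $\widehat Q_{MM}\preceq-\kappa I$ for every sample.*

*(b) $Q\preceq\nu^2\Gamma\Gamma^\top$, where $\Gamma=(\Sigma_0A)_{T*}$.*

*(c) $x_T^\top Qx_T\ge\kappa\|x\|^2$ for all $x\in\mathrm{Col}(A)$.*

### 2.2 An extremal family

The next construction shows that $d+1$ datasets can create the whole eigengap, and that $m+1$ datasets can create the whole eigenvalue. Let
$$b=m-d,\qquad\omega=\min\{m+1-\lambda,\ d+1-(\lambda-\mu)\}\in(0,1].$$
Set $\mu_0=1$ if $b=1$, and $\mu_0=\min\{\mu,b-\omega/3\}$ otherwise. Let $R$ be the $b\times b$ correlation matrix with equal off-diagonal entries and $R\mathbf 1=\mu_0\mathbf 1$. Define $\alpha,\beta>0$ by
$$b\alpha^2=\mu_0-\omega/3,\qquad\beta^2=3(d+1)/\omega .$$
Given unit vectors $u_1,\dots,u_{d+1}$ and $v$, define
$$\xi_j=\beta\,(v^\top\eta)\,u_j+e_j\quad(j\le d+1),\qquad(\xi_{d+2},\dots,\xi_{m+1})=\alpha\mathbf 1\otimes\eta+\zeta .\tag{4}$$
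Here $\eta$ and the $e_j$ are standard Gaussian vectors, $\zeta\sim N(0,(R-\alpha^2\mathbf 1\mathbf 1^\top)\otimes I)$, and all are independent. The last $b$ vectors have joint covariance $R\otimes I$, so on their own they reveal nothing about $v$.

Distribute the coordinates of $\xi_1,\dots,\xi_{m+1}$ among the datasets so that no dataset receives coordinates from two different $\xi_j$. Add $r-1$ independent *auxiliary* Gaussian vectors in $\mathbb R^{m+1}$, with unit variances and all correlations equal to $\lambda/(m+1)$. Each of these contributes one coordinate to each of the first $m+1$ datasets. All other coordinates of $X$ are independent $N(0,1)$ variables.

Let $w=\mathrm{cov}(X,v^\top\eta)$. This vector equals $\beta u_j$ on $\xi_j$ for $j\le d+1$, equals $\alpha v$ on each other $\xi_j$, and vanishes elsewhere.

**Lemma 2.2.** *If $\nu\ge3(m+1)^2/\omega$, this distribution satisfies (1). Up to rotation, $r-1$ columns of $A$ are supported on the auxiliary coordinates. The remaining column $a$ is obtained by multiplying each entry of $w$ by a number that is at least $c_w=\sqrt{\lambda-\mu}/\nu^3$.*

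## 3 Estimation by Partial Relaxation

### 3.1 Motivation

An entrywise relaxation absorbs sampling noise into a matrix $E$ with entries of order $\rho$. Its cost at a vector $x$ is $|x^\top Ex|\lesssim\rho\|x\|_1^2$, which leads to the condition $n\gtrsim s^2\log p$.

Lemma 2.1 allows two savings. By part (c), we may ignore $D$ at first. By part (a), the block $\widehat Q_{MM}$ is already negative definite, and we shall see that its noise need not be absorbed. The cost then falls to order $\rho\|x_T\|_1\|x_B\|_1\le\rho\sqrt{t_dt_m}\,\|x\|^2$.

After deleting $D$, the leading eigenvectors of what remains need not be sparse or close to $A$. We therefore ask the initializer only for a few vectors that have constant correlation with every direction in $\mathrm{Col}(A)$. The main algorithm turns these into an accurate estimator, using all the datasets.

### 3.2 Algorithm

Write $H_\theta=\theta\Sigma_0-\Sigma$ and $\widehat H_\theta=\theta\widehat\Sigma_0-\widehat\Sigma$.

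**Algorithm 1.** The input is the sample and a matrix $Y$ with orthonormal columns in $\mathbb R^p$.

1. For every submatrix $Y_J$ of $r$ columns, every $\theta\in(\lambda+\rho\mathbb Z)\cap[\lambda,\nu^2]$ and every $y\in(\rho\mathbb Z\cap[-\sqrt\nu,\sqrt\nu])^r$, solve
$$\text{minimize }\|x\|_1\quad\text{subject to}\quad\|\widehat H_\theta x\|_\infty\le\gamma\rho,\quad\|Y_J^\top x-y\|_\infty\le\rho .\tag{5}$$
If there is a solution $\widehat x$, record the candidate $(HT(\widehat x,s),\theta)$.
2. Among all $r$-tuples of candidates $(l_1,\theta_1),\dots,(l_r,\theta_r)$, with $L=[l_1,\dots,l_r]$, minimize
$$\Phi=\|L^\top\widehat\Sigma_0L-I_r\|_{\mathrm F}+\sum_{j=1}^r\|HT(\widehat H_{\theta_j}l_j,2s)\| .$$
Output the minimizing $L$ as $\widehat A$, or output zero if there are no candidates.

The running time is polynomial for fixed $r$. We have not tried to optimize it.

### 3.3 Initialization via a semidefinite program

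Let $(\widehat F,\widehat E)$ solve the following program over symmetric matrices indexed by $T$:
$$\text{minimize }\mathrm{Tr}(F)\quad\text{subject to}\quad F\succeq0,\quad\widehat Q\preceq F+E,\quad\|E\|_\infty\le\gamma\rho,\quad E_{MM}=0 .\tag{6}$$
The columns of $Y$ are the orthonormal eigenvectors of $\widehat F$ with eigenvalue above $\kappa/4$, padded with zeros on $D$. Any feasible point whose objective is within $1$ of the optimum serves equally well.

## 4 Theoretical Results

**Parameter space.** Let $\mathcal F$ be the set of covariance matrices that satisfy (1) and for which each $A_{\{i\}}$ has at most $s_i$ nonzero rows. It is the union of the parameter spaces of [8] over all spectra with $\lambda_r\ge\lambda$ and $\lambda_{r+1}\le\mu$.

**Matrix distance.** The loss is $\mathrm{dist}(\widehat A,A)=\min_O\|\widehat AO-A\|_{\mathrm F}$, where $O$ ranges over $r\times r$ orthogonal matrices.

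### 4.1 Main results

**Theorem 4.1.** *Let $\gamma$ be a sufficiently large constant. There are constants $C_0,C$ such that, if $n\ge C_0n_*\log p$, then for every $\Sigma\in\mathcal F$, Algorithm 1 initialized by (6) satisfies*
$$\mathrm{dist}(\widehat A,A)\le C\sqrt{\frac{s\log p}n}$$
*with probability at least $1-p^{-2}$.*

If $t_dt_m=O(s)$, the condition is $n\gtrsim s\log p$, which is just what makes the error bound small.

**Outline of proof.** The key step is to show that (6) has a bounded value although $E_{MM}=0$. We eliminate $M$ by a population Schur complement. All noise that involves two coordinates of $M$ then stays inside a negative semidefinite term, which can be dropped. A bounded trace forces the top few eigenvectors of $\widehat F$ to correlate with every direction in $\mathrm{Col}(A)$. In (5), these eigenvectors control the error within $\mathrm{Col}(A)$, and the eigengap controls the rest.

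### 4.2 Analysis of initialization

**Proposition 4.2.** *Under the conditions of Theorem 4.1, with probability at least $1-p^{-2}$, there is a submatrix $Y_J$ of $r$ columns such that $\|Y_J^\top x\|\ge c\|x\|$ for all $x\in\mathrm{Col}(A)$.*

**Remark 4.3.** The Fantope estimator $\widetilde F$ of [8] does need order $s^2\log p$ observations for consistency. Let $k$ be fixed and $\rho\le1$. The estimator minimizes $-\langle\widehat\Sigma,F\rangle+\rho'\|F\|_1$ with $\rho'\asymp\rho$, and (3) gives $0\le\langle\widehat\Sigma,F\rangle\le kr$ on its feasible set. Comparison with a feasible matrix supported on $r$ coordinates yields $\|\widetilde F\|_1=O_{\mathbb P}(1/\rho)$. In (4), let $u_1$ have order $s_1$ equal entries, all in the first dataset. If $n=o(s^2\log p)$, then $|u_1^\top\widetilde Fu_1|\le\|u_1\|_\infty^2\|\widetilde F\|_1\to0$ in probability, whereas $u_1^\top AA^\top u_1\ge c$.

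### 4.3 A computational lower bound

In the bipartite planted clique problem we observe a binary $N_2\times N_1$ matrix. Under the null, its entries are independent fair bits. Under the alternative, a uniformly random $K_2\times K_1$ submatrix is set to one. We use the conjecture of Brennan and Bresler [3, Conjecture 2.3] in the following form, with the error convention of [7, Hypothesis A].

**Hypothesis 4.4.** *Suppose that $N_1,N_2\to\infty$, that $\log N_1\asymp\log N_2$, and that $\limsup\log K_i/\log N_i<1/2$ for $i=1,2$. Then for every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least $2/3$.*

As in [7, Remark 5.1], real arithmetic and sampling from standard distributions have unit cost. Dimensions and model constants are given to all algorithms.

**Theorem 4.5.** *Fix $r,\lambda,\mu$, a constant $\nu\ge3(m+1)^2/\omega$, and $\delta\in(0,1]$. Consider a sequence of problems with $n\to\infty$ and*
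$$s_k\ge2r,\qquad p_i\ge2s_is\ \text{ for all }i,\qquad\log p=O(\log n),\qquad\log k=o(s_k\log n).\tag{7}$$
*If Hypothesis 4.4 holds and $n_*\ge n^{1+\delta}$, then every randomized polynomial-time estimator satisfies*
$$\liminf_{n\to\infty}\ \sup_{\Sigma\in\mathcal F}\mathbb P_\Sigma\{\mathrm{dist}(\widehat A,A)>c_*\}\ge\frac23,\qquad c_*=c_w\beta/5 .$$
*If $n\le c_1s$ for a small constant $c_1$, the same conclusion holds for all estimators, without the hypothesis.*

The last condition in (7) holds if $k$ is bounded or if $s_k\to\infty$. The condition on $\nu$ says that $\lambda$ and $\lambda-\mu$ each lie at least $3(m+1)^2/\nu$ below the next integer. For a given $\nu$, we do not locate the transitions inside these windows. We also do not treat vanishing eigengaps, or datasets of small dimension such as the case $k=p$.

In the latent variable model of [8], $\Sigma=UU^\top+\Psi$ with $U\in\mathbb R^{p\times r}$ and a positive definite block diagonal $\Psi$.

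**Corollary 4.6.** *Let $k$ be fixed and $\mu=1$. Theorems 4.1 and 4.5 remain true when $\mathcal F$ is restricted to the latent variable model. In this case $n_*\asymp s_1+s_ms_{m+1}$.*

Our last result does not use Hypothesis 4.4.

**Proposition 4.7.** *Let the parameters be as in Theorem 4.5, with $n_*\ge n^{1+\delta}$ and $s=O(n)$. There are a law $\mathbb P_0$ of a Gaussian sample with $\lambda_r\le\mu$, and a mixture $\mathbb P_1$ of laws of Gaussian samples whose prior gives mass $1-o(1)$ to $\mathcal F$, such that*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$$
*uniformly over polynomials $f$ of degree at most $n^{\delta/10}$ in the data.*

## Appendix A. Proof of Lemmas in Section 2

### A.1 Proof of Lemma 2.1

The set $M$ consists of $m-d\le\lambda-d$ datasets, so (3) gives part (a). Since $\mu\le\lambda-d$, we have $Q\preceq(\Sigma-\mu\Sigma_0)_{TT}$. The generalized spectral decomposition gives $\Sigma-\mu\Sigma_0\preceq\lambda_1\Sigma_0AA^\top\Sigma_0$, which proves (b).

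For (c), fix $x\in\mathrm{Col}(A)$, so that $x^\top\Sigma x\ge\lambda x^\top\Sigma_0x$. It suffices to show that $x_T^\top(Q+\kappa I)x_T\ge2\kappa\|x\|^2$. Put $\Sigma'=\Sigma-\nu^{-1}I\succeq0$ and $\Sigma_0'=\Sigma_0-\nu^{-1}I$.

*Case I: $d\ge1$.* Let $\theta=\lambda-d\ge1$. Apply (3) with weight $1/\lambda$ on each dataset in $D$ and weight $\theta/\lambda$ on $T$:
$$\lambda x^\top\Sigma_0x-\nu^{-1}\|x\|^2\le x^\top\Sigma'x\le\lambda x_D^\top\Sigma_0'x_D+\frac\lambda\theta x_T^\top\Sigma'x_T .$$
Rearranging gives
$$\frac\lambda\theta\,x_T^\top(\Sigma-\theta\Sigma_0)x_T\ge\frac{(\lambda-1)\|x_D\|^2+(\lambda/\theta-1)\|x_T\|^2}\nu\ge\frac d{\theta\nu}\|x\|^2 .$$
Since $Q+\kappa I\succeq(\Sigma-\theta\Sigma_0)_{TT}$, the claim follows.

*Case II: $d=0$.* By (3), $\Sigma'_{MM}\preceq\lambda\Sigma'_{0,MM}$, that is, $(H_\lambda)_{MM}\succeq(\lambda-1)\nu^{-1}I$. Also $\|H_\lambda\|\le\lambda\nu$. Thus
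$$0\ge x^\top H_\lambda x=x_M^\top H_\lambda x_M+x_B^\top H_\lambda(x+x_M)\ge\frac{\lambda-1}\nu\|x_M\|^2-2\lambda\nu\|x_B\|\|x\| .$$
Together with $\|x_B\|^2\le\|x_B\|\|x\|$, this gives $\|x\|\le3\lambda\nu^2\|x_B\|/(\lambda-1)$. Therefore
$$x^\top(Q+\kappa I)x=-x^\top H_\lambda x+(\lambda-\mu)x_B^\top\Sigma_0x_B\ge2\kappa\|x\|^2.\qquad\square$$

### A.2 Proof of Lemma 2.2

The auxiliary vectors form direct summands of both $\Sigma$ and $\Sigma_0$, on which $\Sigma_0$ is the identity. Each contributes one eigenvalue $1+m\lambda/(m+1)\in[\lambda,m+1]$. Its other eigenvalues equal $1-\lambda/(m+1)\in[\omega/(m+1),1]$. We remove these summands from now on.

Conditioning on $v^\top\eta$ gives $\Sigma=ww^\top+\Psi$. Here $\Psi$ is the direct sum of an identity matrix and
$$R\otimes I-\alpha^2(\mathbf 1\otimes v)(\mathbf 1\otimes v)^\top .$$
The latter matrix has eigenvalue $\omega/3$ on $\mathbf 1\otimes v$, and its other eigenvalues are eigenvalues of $R$. Hence $\frac\omega{3b}I\preceq\Psi\preceq\mu_0I$. Moreover,
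$$\|\Sigma\|\le\mu_0+b\alpha^2+(d+1)\beta^2\le2b+3(d+1)^2/\omega\le\nu .$$
This proves the spectral bounds in (1).

A diagonal block of $\Sigma_0$ equals $I+w_{\{i\}}w_{\{i\}}^\top$ if dataset $i$ holds coordinates of some $\xi_j$ with $j\le d+1$. In that case $\|w_{\{i\}}\|\le\beta$. Every other block is the identity. Therefore $\Psi\preceq\mu\Sigma_0$, and at most one generalized eigenvalue exceeds $\mu$. The largest one, $\lambda'$, satisfies
$$\lambda'\ge w^\top\Sigma_0^{-1}w\ge b\alpha^2+\frac{(d+1)\beta^2}{1+\beta^2}\ge\min\{b,\mu\}+d+1-\omega=\lambda .$$

Its normalized eigenvector satisfies $(\lambda'\Sigma_0-\Psi)a=(w^\top a)w$. Taking the inner product with $a$ gives $(w^\top a)^2\ge\lambda-\mu$, and we choose the sign so that $w^\top a>0$. Split $w$ into the pieces $w_{\{i\}}$ considered above and the single piece $\alpha\mathbf 1\otimes v$. Each piece is an eigenvector of $\lambda'\Sigma_0-\Psi$, whose spectrum lies in $(0,\nu^3]$. So $a$ is obtained by multiplying each piece by a number that is at least $c_w$. $\square$

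## Appendix B. Proof of Main Results

Let $W=-Q_{MM}^{-1}Q_{MB}$. By Lemma 2.1(a), $\|W\|\le C$. Let $\mathcal V$ consist of the coordinate vectors, the columns of $A$ and the zero-padded columns of $W$. This is a deterministic set of at most $3p$ vectors.

**Lemma B.1.** *Suppose that $\epsilon_n\le1$. With probability at least $1-p^{-2}$, both $\Delta=\widehat\Sigma-\Sigma$ and $\Delta=\widehat\Sigma_0-\Sigma_0$ satisfy*
$$|x^\top\Delta y|\le C\rho\|x\|\|y\|\qquad(x,y\in\mathcal V),\tag{8}$$
$$|x^\top\Delta y|\le C\epsilon_n\Big(\|x\|+\frac{\|x\|_1}{\sqrt s}\Big)\Big(\|y\|+\frac{\|y\|_1}{\sqrt s}\Big)\qquad(x,y\in\mathbb R^p).\tag{9}$$

*Proof.* For fixed unit vectors $x,y$, the variables $(x^\top X)(y^\top X)$ and $\sum_i(x_{\{i\}}^\top X_{\{i\}})(y_{\{i\}}^\top X_{\{i\}})$ have sub-exponential norm $O(\nu)$. For the second variable, use the triangle inequality and $\sum_i\|x_{\{i\}}\|\|y_{\{i\}}\|\le1$. Bernstein's inequality gives $|x^\top\Delta y|\le C(\sqrt{t/n}+t/n)$ outside an event of probability $2e^{-t}$.

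A union bound with $t=C\log p$ proves (8). Next take $t=Cs\log p$ and a union bound over $1/4$-nets of the unit spheres on all supports of size $s$. This gives $|x^\top\Delta y|\le C\epsilon_n\|x\|\|y\|$ for all $s$-sparse $x,y$. Finally, sort the entries of a general $x$ by magnitude and split them into consecutive groups of $s$. The norms of the groups sum to at most $\|x\|+\|x\|_1/\sqrt s$, which proves (9). $\square$

The rest of this appendix is deterministic on the event of Lemma B.1. Both $\epsilon_n$ and $\rho\sqrt{t_dt_m}$ are at most $C_0^{-1/2}$, and $C_0$ is chosen last.

### B.1 Proof of Proposition 4.2

**Step (1): The value of (6) is bounded.** In the block order $(M,B)$, put
$$\Pi=\begin{pmatrix}0&W\\0&I\end{pmatrix},\qquad\Pi'=I-\Pi=\begin{pmatrix}I&-W\\0&0\end{pmatrix}.$$
Since $Q_{MM}W+Q_{MB}=0$, we have $Q=\Pi^\top Q\Pi+\Pi'^\top Q\Pi'$. Therefore
$$\widehat Q=\Pi^\top Q\Pi+\Pi'^\top\widehat Q\Pi'+E,\qquad E=(\widehat Q-Q)-\Pi'^\top(\widehat Q-Q)\Pi' .$$

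By Lemma 2.1(b), the first term is dominated by $F=\nu^2\Pi^\top\Gamma\Gamma^\top\Pi$, and $\mathrm{Tr}(F)\le C$. The second term is negative semidefinite by Lemma 2.1(a), because every vector in the range of $\Pi'$ is supported on $M$.

The matrix $\Pi'$ fixes the coordinate vectors in $M$, so $E_{MM}=0$. Each column of $I$ or $\Pi'$ lies in $\pm\mathcal V$, has bounded norm, and is supported within $M$ or within $B$. Thus (8) gives $\|E\|_\infty\le\gamma\rho$ for large $\gamma$. Hence $(F,E)$ is feasible, and $\mathrm{Tr}(\widehat F)\le C$.

**Step (2): Every leading direction is detected.** Let $x\in\mathrm{Col}(A)$ be a unit vector. Since $\widehat E_{MM}=0$,
$$|x_T^\top\widehat Ex_T|\le2\gamma\rho\|x_T\|_1\|x_B\|_1\le2\gamma\rho\sqrt{t_dt_m}.$$
Lemma 2.1(c), together with (9) applied to $x_T$, $x_M$ and $x_B$, gives
$$x_T^\top\widehat Fx_T\ge\kappa-C\epsilon_n-2\gamma\rho\sqrt{t_dt_m}\ge\kappa/2 .$$
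On the other hand, $x_T^\top\widehat Fx_T\le\mathrm{Tr}(\widehat F)\|Y^\top x\|^2+\kappa/4$. So $\|Y^\top x\|\ge c$.

The matrix $Y$ has at most $4\,\mathrm{Tr}(\widehat F)/\kappa\le C$ columns. Let the columns of $V$ be an orthonormal basis of $\mathrm{Col}(A)$. By the Cauchy–Binet formula,
$$\sum_{|J|=r}\det(Y_J^\top V)^2=\det(V^\top YY^\top V)\ge c .$$
Hence $|\det(Y_J^\top V)|\ge c$ for some $J$. All singular values of $Y_J^\top V$ are at most one, so the smallest is at least $c$. $\square$

### B.2 Proof of Theorem 4.1

For $x\in\mathbb R^p$, let $x^\perp=x-AA^\top\Sigma_0x$. This vector agrees with $x$ outside $S$, and $\|x^\perp\|\le\nu\|x\|$. For $\theta\ge\lambda$, the spectral decomposition gives
$$(x^\perp)^\top H_\theta x=(x^\perp)^\top H_\theta x^\perp\ge\frac{\lambda-\mu}\nu\|x^\perp\|^2 .\tag{10}$$

**Step (1): Good candidates exist.** Let $a_j$ be the $j$th column of $A$, and take $J$ from Proposition 4.2. Choose grid points with $|\theta-\lambda_j|\le\rho$ and $\|y-Y_J^\top a_j\|_\infty\le\rho$. Since $H_{\lambda_j}a_j=0$, inequality (8) shows that $a_j$ is feasible in (5) for large $\gamma$.

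Let $h=\widehat x-a_j$. Optimality gives $\|h_{S^c}\|_1\le\|h_S\|_1$, so both $\|h\|_1$ and $\|h^\perp\|_1$ are at most $C\sqrt s\|h\|$. Also $\|\widehat H_\theta h\|_\infty\le2\gamma\rho$. By (9) and (10),
$$c\|h^\perp\|^2\le2\gamma\rho\|h^\perp\|_1+C\epsilon_n\|h\|^2\le C\epsilon_n(\|h\|+\|h\|^2).$$
Since $h-h^\perp\in\mathrm{Col}(A)$ and $\|Y_J^\top h\|_\infty\le2\rho$, Proposition 4.2 gives $\|h-h^\perp\|\le C(\rho+\|h^\perp\|)$. Consequently,
$$\|h\|^2\le C\rho^2+C\epsilon_n(\|h\|+\|h\|^2),$$
and so $\|h\|\le C\epsilon_n$.

The vector $l_j=HT(\widehat x,s)$ is a best $s$-sparse approximation of $\widehat x$, so $\|l_j-a_j\|\le2\|h\|$. It follows that $\|H_\theta l_j\|\le C\epsilon_n$. For any $z$, the quantity $\|HT(z,2s)\|$ is the largest inner product of $z$ with a $2s$-sparse unit vector. Thus (9) shows that these $r$ candidates have $\Phi\le C\epsilon_n$.

**Step (2): The selected tuple is accurate.** Let $(l,\theta)$ be a member of the minimizing tuple, which also has $\Phi\le C\epsilon_n$. The vector $l$ is $s$-sparse and $l^\top\widehat\Sigma_0l\le2$, so (9) gives $\|l\|\le C$. Since $l^\perp$ is $2s$-sparse, (9) and (10) give
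$$c\|l^\perp\|^2\le\|l^\perp\|\big(\|HT(\widehat H_\theta l,2s)\|+C\epsilon_n\big)\le C\epsilon_n\|l^\perp\| .$$
Thus $\|\widehat A-AG\|_{\mathrm F}\le C\epsilon_n$ for $G=A^\top\Sigma_0\widehat A$.

The bound on $\Phi$ and (9) also give $\|\widehat A^\top\Sigma_0\widehat A-I_r\|_{\mathrm F}\le C\epsilon_n$, and hence $\|G^\top G-I_r\|_{\mathrm F}\le C\epsilon_n$. The orthogonal polar factor $O$ of $G$ satisfies $\|G-O\|_{\mathrm F}\le\|G^\top G-I_r\|_{\mathrm F}$. Therefore $\|\widehat A-AO\|_{\mathrm F}\le C\epsilon_n$. $\square$

## Appendix C. Proof of Lower Bound

For $j\le m+1$, let $\mathcal G_j=\{i\le k:i\equiv j\bmod(m+1)\}$ and $\sigma_j=\sum_{i\in\mathcal G_j}s_i$. Since the $s_i$ are nonincreasing,
$$\sigma_j\ge c_0t_{j-1},\qquad c_0=1/(m+1).\tag{11}$$
We always place $\xi_j$ in the datasets of $\mathcal G_j$. By Lemma 2.2 and $s_k\ge2r$, the resulting covariance lies in $\mathcal F$ whenever each $w_{\{i\}}$ has at most $\lceil s_i/2\rceil$ nonzero entries.

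### C.1 Proof of Theorem 4.5

By passing to subsequences, we may treat the cases $n\le c_1s$ and $n>c_1s$ separately. Step I handles the first case, and the remaining steps handle the second.

**Step I: The statistical bound.** Take $v$ and $u_2,\dots,u_{d+1}$ to be the scalar $1$. Put $\lceil s_i/2\rceil$ coordinates of $\xi_1$ in each dataset $i\in\mathcal G_1$, for a total of $K\ge c_0s/2$. Let $u_1$ range over $\{\pm K^{-1/2}\}^K$.

Hoeffding's inequality and a greedy choice give at least $e^{K/8}/2$ such vectors with pairwise inner products in $[-1/2,1/2]$. Any two of them agree in at least $K/4$ signs and disagree in at least $K/4$ signs. On the rows that hold $\xi_1$, only the column $a$ of $A$ is nonzero, and its entries have magnitude at least $c_w\beta/\sqrt K$. For two members of the family, therefore,
$$\mathrm{dist}(A,A')\ge\min_{t\in\mathbb R}\|(ta-a')_{\xi_1}\|\ge c_w\beta/2>2c_* .$$
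Even if $\eta$ is revealed, the Kullback–Leibler divergence between the two samples is $n\beta^2\|u_1-u_1'\|^2/2\le2n\beta^2$. By Fano's inequality, the worst-case failure probability is at least
$$1-\frac{2n\beta^2+\log2}{K/8-\log2}.$$
This exceeds $2/3$ for small $c_1$ and large $n$.

**Step II: Choice of parameters.** Now suppose that $s=O(n)$. Then $t_dt_m\ge n^{1+\delta}/2$ for large $n$. It follows that $t_m\gtrsim n^\delta$ and $t_d\gtrsim n^{(1+\delta)/2}$. Set
$$N_1=\lfloor c_0^2t_d^2\rfloor,\qquad N_2=\lfloor c_0^2\min\{t_m^2,n\}\rfloor,\qquad K_i=\lfloor n^{-\delta/8}\sqrt{N_i}\rfloor .$$
Both $N_i$ lie between constant multiples of $n^\delta$ and $n^2$, so Hypothesis 4.4 applies. Moreover,
$$N_2\le n,\qquad K_2\le\sqrt n,\qquad K_1K_2\gtrsim n^{1+\delta/4}.\tag{12}$$
Let $u\in\mathbb R^{N_1}$ and $v\in\mathbb R^{N_2}$ be the indicators of the planted columns and rows, scaled to unit length. We use (4) with $u_1=\dots=u_{d+1}=u$.

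Reserve $s_i\sigma_j$ coordinates in each dataset $i\in\mathcal G_j$. By (7), this leaves room for the auxiliary coordinates. By (11), $\xi_j$ has at most $\sigma_j^2$ coordinates, and we map them into the reserved ones by a uniformly random injection.

At most $K\le n^{-\delta/8}\sigma_j$ coordinates of $\xi_j$ are planted. The probability that dataset $i$ receives at least $\ell=\lceil s_i/2\rceil$ of them is at most
$$\binom K\ell\Big(\frac{s_i}{\sigma_j}\Big)^\ell\le(2en^{-\delta/8})^{s_k/2}$$
for large $n$. By the last condition in (7) and a union bound, $\Sigma\in\mathcal F$ with probability $1-o(1)$.

**Step III: From bits to Gaussian matrices.** Let $\tau=3\beta\sqrt{n/(K_1K_2)}$, which is $O(n^{-\delta/8})$ by (12). Let $\phi$ and $\phi_\tau$ be the densities of $N(0,I_{d+2})$ and $N(\tau\mathbf 1,I_{d+2})$. Independently replace each one in the input by a draw from $\phi_\tau$, and each zero by a draw from the density proportional to $(2\phi-\phi_\tau)_+$.

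The second density is sampled by rejection from $\phi$. Each trial succeeds with probability at least $1/2$, so we may stop after $n$ trials with negligible error. A fair bit is mapped to a law whose total variation distance from $\phi$ is at most
$$\int(\phi_\tau-2\phi)_+\le\mathbb P_{\phi_\tau}\{\phi_\tau>2\phi\}\le e^{-c/\tau^2}.$$
Since $N_1N_2e^{-c/\tau^2}\to0$, we obtain, up to total variation $o(1)$, matrices
$$G_j=3\beta\sqrt n\,vu^\top+Z_j,\qquad j=0,\dots,d+1 .$$
Here the $Z_j$ are independent standard Gaussian matrices. Under the null, the first term is absent.

**Step IV: From Gaussian matrices to a GCA sample.** Draw a standard Gaussian matrix $\Omega\in\mathbb R^{n\times N_2}$, whose rows will be the copies of $\eta$. Since $N_2\le n$, we have $\|\Omega\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. On this event, take fresh standard Gaussian matrices $Z_j'$ and set
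$$\Xi_j=\frac{\Omega G_j}{3\sqrt n}+\Big(I_n-\frac{\Omega\Omega^\top}{9n}\Big)^{1/2}Z_j',\qquad j=1,\dots,d+1 .$$
Given $\Omega,u,v$, the matrices $\Xi_j-\beta\Omega vu^\top$ are independent and standard Gaussian. So the rows of $\Xi_j$ serve as copies of $\xi_j$.

All other coordinates of $X$ can be generated from $\Omega$ and fresh randomness, without knowing $u$ or $v$. Up to total variation $o(1)$, we have produced $n$ independent observations from the model of Step II. Given $(u,v)$, they are independent of $G_0$.

**Step V: The test.** Run the estimator on this sample. Restrict the columns of $\widehat A$ to the rows that hold $\xi_1$, and scale the nonzero ones to unit length. Call the results $h_1,\dots,h_r\in\mathbb R^{N_1}$. Reject the null if
$$\max_l\|G_0h_l\|_\infty>\log n .$$
Under the null, $G_0$ is standard Gaussian and independent of the $h_l$. The rejection probability is then at most $2rN_2e^{-(\log n)^2/2}=o(1)$.

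Under the alternative, suppose that $\mathrm{dist}(\widehat A,A)\le c_*$. Then $\|\widehat A\|_{\mathrm F}\le C$, and $\|\widehat Ao-a\|\le c_*$ for some unit vector $o\in\mathbb R^r$. Since $u^\top a_{\xi_1}\ge c_w\beta=5c_*$, some $l$ has $|u^\top h_l|\ge c$. An entry of $G_0h_l$ in the support of $v$ is then Gaussian with unit variance. Its mean has magnitude at least $c\sqrt{n/K_2}\ge cn^{1/4}$, so the test rejects with conditional probability $1-o(1)$.

The test runs in polynomial time because $\log p=O(\log n)$. The sum of its error probabilities is at most
$$\sup_{\Sigma\in\mathcal F}\mathbb P_\Sigma\{\mathrm{dist}(\widehat A,A)>c_*\}+o(1).$$
Hypothesis 4.4 now gives the theorem. $\square$

### C.2 Proof of Corollary 4.6

With $\mu=1$, we have $d=m-1$ and $b=1$. The upper bound is immediate. The proof of the lower bound uses only that the groups $\mathcal G_j$ are disjoint and satisfy (11) for some constant $c_0\in(0,1]$. For fixed $k$, we may therefore take $\mathcal G_j=\{j\}$ and $c_0=1/k$.

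The matrix $\Psi$ in Appendix A.2 is then block diagonal and positive definite. Each auxiliary vector is one common factor plus independent noise of positive variance. Hence all the instances belong to the latent variable model with $r$ factors. $\square$

### C.3 Proof of Proposition 4.7

Use the prior on $(u,v)$ from Step II. By averaging, we can fix the injections so that $\Sigma\in\mathcal F$ with prior probability $1-o(1)$. Let $\mathbb P_1$ be the resulting mixture, and obtain $\mathbb P_0$ by replacing $\beta$ with zero. Under $\mathbb P_0$, we have $\Sigma_0=I$, and only the $r-1$ auxiliary vectors give eigenvalues above $\mu$.

Condition on $\Omega$ and on all coordinates outside $\xi_1,\dots,\xi_{d+1}$. These have the same law under both hypotheses and are independent of $(u,v)$. What remains is standard Gaussian noise, to which $\mathbb P_1$ adds a signal $\Theta$ made of $d+1$ copies of $\beta\Omega vu^\top$.

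In such a model, the projection of the likelihood ratio onto polynomials of degree at most $\ell$ has squared norm $\sum_{j=0}^\ell\mathbb E\langle\Theta,\Theta'\rangle^j/j!$, where $\Theta'$ is a conditionally independent copy [10, Theorem 2.6]. Averaging over the conditioning and using the Cauchy–Schwarz inequality, we get
$$(\mathbb E_1f-\mathbb E_0f)^2\le\mathrm{Var}_0(f)\sum_{1\le j\le n^{\delta/10}}\mathbb E\big|(d+1)\beta^2(u^\top u')(v^\top\Omega^\top\Omega v')\big|^j .$$

The overlaps $K_1u^\top u'$ and $K_2v^\top v'$ are hypergeometric. Since $K_i^2\le N_i$, their factorial moments are at most one, and so their $L^j$ norms are at most $j$. Bernstein's inequality bounds the $L^j$ norm of $v^\top\Omega^\top\Omega v'-nv^\top v'$ by $Cj\sqrt n$. By independence and (12), the $j$th summand is at most
$$\Big(\frac{Cj^2n}{K_1K_2}\Big)^j\le\big(O(n^{-\delta/20})\big)^j .$$
The sum is therefore $o(1)$. $\square$
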